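# Deep Local Minima and Global Approximation for Nonsquare Matrix Pencils with n − k Eigenpairs

Claude

*Autonomous unpublished manuscript*

**Abstract** The distance from an $m\times n$ pencil, $m>n$, to the pencils with $n$ eigenpairs is given by one singular value decomposition. We ask what happens to the Riemannian formulation of this problem when only $n-k$ eigenpairs are required, $1\le k<n$. For $2^{-n}\le\epsilon\le1/2$, the objective has at most $n^{O(k^2\log^2(k/\epsilon))}$ wells of relative depth $\epsilon$ at any one level. For rational data of bit size $L$, its global minimum can be approximated within a factor $1+\epsilon$ and an additive error $2^{-L}$ in time $n^{O(k^2\log^2(k/\epsilon))}L^{O(1)}$. The bound on wells is attained, up to the constant in the exponent, by $2n\times n$ pencils when $n$ is large, $k\le n^\theta$ and $2^{-n^\theta}\le\epsilon\le1/n$, where $\theta>0$ is an absolute constant. For every fixed $k\ge1$ the problem is NP-hard. Under the exponential time hypothesis, for fixed $k$ and $\epsilon=1/n$, the exponent of the running time is optimal up to an absolute constant.

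**Keywords** Generalized eigenvalue · Nonsquare pencils · Stiefel manifold · Rational approximation · Computational complexity

**Mathematics Subject Classification** 15A22 · 65F15 · 68Q17 · 90C26

## 1 Introduction

Let $A,B\in\mathbb C^{m\times n}$ with $m>n$. An eigenpair of the pencil $A-\lambda B$ consists of $\lambda\in\mathbb C$ and $\mathbf v\neq0$ with $(A-\lambda B)\mathbf v=0$. Noise generally destroys all such pairs, and Boutry et al. [1] proposed restoring them by a minimal perturbation. Chu and Golub [2] studied the version with a parameter $1\le l\le n$:

$$
d_l:=\left\{\begin{array}{ll}\inf&\|A-\hat A\|^2+\|B-\hat B\|^2\\ \text{subject to}&\hat A\mathbf v_j=\lambda_j\hat B\mathbf v_j,\quad j=1,\dots,l,\\ &\lambda_1,\dots,\lambda_l\ \text{distinct},\quad \mathbf v_1,\dots,\mathbf v_l\ \text{linearly independent}.\end{array}\right.\tag{1.1}
$$

Their characterization of the infimum, in the form given by Li, Li, Vong, Luo and Xiao [3], is

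$$
d_l=\min\big\{f(V,P):=\|[AV\ \ BV]P\|^2:\ (V,P)\in\mathrm{St}(n,l)\times\mathrm{St}(2l,l)\big\}.\tag{1.2}
$$

The recovery of a perturbed pencil from a solution of (1.2) is described in [2] and [3, Sect. 4.4].

For $l=n$, the value $d_n$ is the sum of the $n$ smallest eigenvalues of $[A\ B]^H[A\ B]$, and Ito and Murota [4] gave a direct algorithm. For general $l$, a Riemannian conjugate gradient method was developed in [3], followed by Newton and trust-region methods [5,6]. These methods seek critical points and do not bound the distance to the optimal value. The recent account of Han, Zhang and Li [7] still regards only $l=1$ and $l=n$ as well understood.

The experiments in [3] suggest that something changes as soon as one eigenpair is given up. For $n=5$, the mean iteration counts in their Table 4 are about 66–84 when $l=5$, and about 387–812 when $l=4$. In their Table 5 the convergent runs agree when $l=n$, but often end at different values when $l<n$. We therefore ask how complicated (1.2) can become when $k=n-l$ is small. A noiseless pencil with $n$ simple eigenvalues offers only $\binom nk$ ways to discard $k$ of them, so one might expect the problem to remain easy.

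To measure the answer, we call a connected component of $\{f\le(1+\epsilon)c\}$ that meets $\{f\le c\}$ an *$\epsilon$-well at level $c$*. Each well contains a local minimizer, and no continuous descent path leaves it. Let $w_\epsilon(A,B,l)$ be the maximum over $c>0$ of the number of such wells. Our results are as follows.

1. For $1\le k<n$ and $2^{-n}\le\epsilon\le1/2$, every pencil satisfies $w_\epsilon\le n^{O(k^2\log^2(k/\epsilon))}$ (Theorem 3.1). No spectral gap or genericity is assumed.
2. In the same range, for rational data of bit size $L$, a solution of value at most $(1+\epsilon)d_l+2^{-L}$ can be computed in time $n^{O(k^2\log^2(k/\epsilon))}L^{O(1)}$ (Theorem 3.2). This is polynomial for fixed $k$ and $\epsilon$.
3. There is an absolute constant $\theta>0$ such that, for large $n$, $1\le k\le n^\theta$ and $2^{-n^\theta}\le\epsilon\le1/n$ (Theorem 4.1),
$$\max_{A,B\in\mathbb C^{2n\times n}}w_\epsilon(A,B,n-k)=n^{\Theta(k^2\log^2(1/\epsilon))}.$$
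4. Computing $d_{n-k}$ is NP-hard for every fixed $k\ge1$, in particular for $l=n-1$. Under the exponential time hypothesis (ETH), relative accuracy $1/n$ requires time $n^{\Omega(k^2\log^2n)}$ for every fixed $k\ge1$ (Theorem 4.2).

The squared logarithm comes from root-exponential rational approximation of $|x|$, discovered by Newman [8]. The closest use of this phenomenon that we know is due to Bravyi and Gosset [9], who obtained a quasi-polynomial algorithm for quantum impurity models. In their problem the small perturbation of the system is given, whereas here we optimize over the subspace to be removed. We combine rational approximation with the theory of few quadratic forms, due to Barvinok [10] and Grigoriev and Pasechnik [11]. For the lower bounds we embed a system of $K$ Hermitian matrix equations in (1.2), at a cost in accuracy that is exponential only in $\sqrt K$.

The paper is arranged as follows. Section 2 transfers (1.2) to a Grassmann manifold. Sections 3 and 4 contain the upper and lower bounds. Concluding remarks are in Sect. 5, and three technical proofs are in the Appendix.

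**Notation** $\mathrm{St}(n,k)=\{U\in\mathbb C^{n\times k}:U^HU=I\}$, and $\mathrm{Gr}(n,k)$ is the manifold of $k$-dimensional subspaces of $\mathbb C^n$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\preceq$ is the semidefinite order. A complex number is called rational if its real and imaginary parts are. We write $\log$ for the binary logarithm. Running times count bit operations.

## 2 The Transformed Problem

Put $G=[A\ B]^H[A\ B]$. For $U\in\mathrm{St}(n,k)$, choose $V$ so that $[V\ U]$ is unitary, and let

$$G_U=(I_2\otimes V)^HG\,(I_2\otimes V).$$

Its eigenvalues $0\le\lambda_1(U)\le\dots\le\lambda_{2l}(U)$ depend only on $\operatorname{range}U$. Since $f(V,P)=\operatorname{tr}(P^HG_UP)$, Ky Fan's minimum principle gives

$$\varphi(U):=\min_Pf(V,P)=\lambda_1(U)+\dots+\lambda_l(U).\tag{2.1}$$

We also regard $\varphi$ as a function on $\mathrm{Gr}(n,k)$.

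**Lemma 2.1** *For every $c$, the map $(V,P)\mapsto(\operatorname{range}V)^\perp$ induces a bijection between the components of $\{f\le c\}$ and those of $\{\varphi\le c\}\subset\mathrm{Gr}(n,k)$. Hence the wells of $f$ and $\varphi$ correspond, and $w_\epsilon(A,B,n)=1$.*

*Proof* Fix $V$. A local minimizer of $P\mapsto\operatorname{tr}(P^HG_UP)$ spans an invariant subspace of $G_U$. No eigenvalue on that subspace exceeds one on its complement, since otherwise a plane rotation lowers the trace. Thus local minimizers are global. They form a connected set, because their ranges differ only by the choice of a subspace of the eigenspace of $\lambda_l(U)$.

A sublevel set in $P$ is compact and semialgebraic, so it has finitely many components, each containing a local minimizer. It is therefore connected if nonempty. For unitary $O$ we have $f(VO,P)=f(V,(I_2\otimes O)P)$, so each fibre of our map is homeomorphic to the product of such a set and the unitary group. A continuous surjection of compact Hausdorff spaces with connected fibres induces a bijection on components. □

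From now on $1\le k<n$.

**Lemma 2.2** *Let $[V\ U]$ be unitary, let $R=S^{-1}$, and suppose that $U^HRU$ is invertible. Then*

$$V(V^HSV)^{-1}V^H=R-RU(U^HRU)^{-1}U^HR.$$

*Proof* The right-hand side $Y$ satisfies $YU=0$, $U^HY=0$ and $YSV=V$. Hence $Y=VY_0V^H$ with $Y_0V^HSV=I$. □

For $\mu\in\mathbb R$ define

$$g_U(\mu)=\sum_{i=1}^{2l}\min\{\lambda_i(U),\mu\}-l\mu .$$

For a continuous, piecewise $C^1$ function $\chi$ on $[0,\infty)$, write $\operatorname{Var}\chi=\int_0^\infty|\chi'|$. Part (iii) below is the matrix form of the usual spectral shift estimate.

**Lemma 2.3** *Let $U,U'\in\mathrm{St}(n,k)$.*

(i) *The function $g_U$ is concave and piecewise linear with integer slopes. Its maximum is $\varphi(U)$, attained at $\lambda_l(U)\in[0,\varphi(U)]$.*

(ii) *The difference $g_U-g_{U'}$ is $2k$-Lipschitz and vanishes for $\mu\le0$.*

(iii) $|\operatorname{tr}\chi(G_U)-\operatorname{tr}\chi(G_{U'})|\le2k\operatorname{Var}\chi$.

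*Proof* Let $\nu_U(x)$ and $\nu(x)$ count the eigenvalues of $G_U$ and $G$ that are at most $x$. Cauchy interlacing gives $\nu-2k\le\nu_U\le\nu$, so $|\nu_U-\nu_{U'}|\le2k$. The right derivative of $g_U$ is $l-\nu_U$. Bounding the first $l$ minima by $\lambda_i(U)$ and the others by $\mu$ gives $g_U\le\varphi(U)$, with equality at $\lambda_l(U)$. Also $g_U(\mu)=l\mu$ for $\mu\le0$. This proves (i) and (ii). The difference of traces in (iii) equals $-\int_0^\infty\chi'(\nu_U-\nu_{U'})$. □

## 3 Upper Bounds

### 3.1 A Covering of the Stiefel Manifold

We use the following published result.

**Lemma 3.1** (Theorem 1.2 and Corollary 1.4 of [11]) *Let $Q:\mathbb R^a\to\mathbb R^b$ have components of degree at most two, and let $p$ be a polynomial of degree at most $d$ in $b$ variables, all with integer coefficients. Then $\{x:p(Q(x))=0\}$ has at most $(da)^{O(b)}$ components. Real univariate representations of points meeting every component can be computed in $(da)^{O(b)}$ arithmetic operations. Their degrees are $(da)^{O(b)}$, and all bit sizes are at most $(da)^{O(b)}$ times that of the input.*

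We also need a version of Newman's theorem with explicit poles and a bound on the variation. It is proved in Appendix 6.1.

**Lemma 3.2** *Let $0<\sigma\le1/2$. In time polynomial in $\log(1/\sigma)$ one can compute*

$$r(x)=b_0+\sum_{j=1}^D\frac{b_j}{x-z_j},\qquad D=O(\log^2(1/\sigma)),$$

*with rational $b_j$ and nonreal rational $z_j$, such that $\chi(x)=r(x)-\min\{x,1\}$ is real on $[0,\infty)$ and satisfies $\sup|\chi|\le\sigma$ and $\operatorname{Var}\chi\le\sigma$ there.*

**Proposition 3.1** *Let $A$, $B$, $c>0$ and $\epsilon\in[2^{-n-2},1/2]$ be rational. There is a family of $O((nk/\epsilon)^5)$ subsets of $\mathrm{St}(n,k)$, called cells, with the following properties.*

(i) *Every $U_*$ with $\varphi(U_*)\le c$ lies in a cell on which $\varphi\le\varphi(U_*)+\epsilon c$.*

(ii) *Each cell has at most $n^{O(k^2\log^2(k/\epsilon))}$ components. Within this bound times a polynomial in the input size, one can find an algebraic point of the cell or decide that it is empty.*

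*Proof* Put $\delta=\epsilon c/(2k)$ and $\mu_j=j\delta$. Take $r$ from Lemma 3.2 with $\sigma=\epsilon/(32k^2)$. Define

$$\mathcal T_\mu(U)=\mu\operatorname{tr}r(G_U/\mu)\quad(\mu>0),\qquad \mathcal T_\mu=0\quad(\mu\le0).$$

A cell is specified by an integer $0\le j\le2k/\epsilon$ and four intervals of the form $[i\delta/8,(i+1)\delta/8]$, $i\in\mathbb Z$. It consists of the $U$ for which the four numbers $\mathcal T_\mu(U)$, $\mu\in\{\mu_{j-1},\mu_j,\mu_{j+1},\mu_{j+2}\}$, lie in the respective intervals. Here $\mu\le2c$ and $|\mathcal T_\mu|\le8lc$, so $O(nk/\epsilon)$ choices suffice for each interval.

(i) Take $j=\lfloor\lambda_l(U_*)/\delta\rfloor$ and a cell with this $j$ containing $U_*$. Let $U$ lie in the same cell. For $\mu>0$, the function $\mu r(x/\mu)-\min\{x,\mu\}$ has variation at most $\mu\sigma$. By Lemma 2.3, at each of the four points,

$$|g_U(\mu)-g_{U_*}(\mu)|\le\delta/8+4kc\sigma<\delta/2.\tag{3.1}$$

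Since $g_{U_*}$ is concave and has a maximizer in $[\mu_j,\mu_{j+1}]$, it follows that

$$g_U(\mu_{j+2})-g_U(\mu_{j+1})<\delta,\qquad g_U(\mu_j)-g_U(\mu_{j-1})>-\delta .$$

By concavity, the slopes of $g_U$ are less than $1$ to the right of $\mu_{j+2}$ and greater than $-1$ to the left of $\mu_{j-1}$. These slopes are integers, so $g_U$ has a maximizer in $[\mu_{j-1},\mu_{j+2}]$. That maximizer is within $\delta/2$ of one of the four points. Lemma 2.3(ii) and (3.1) give

$$\varphi(U)\le\varphi(U_*)+\delta/2+k\delta\le\varphi(U_*)+\epsilon c.$$

(ii) For nonreal $z$, put $R=(G-zI)^{-1}$, $\mathcal U=I_2\otimes U$ and $M(z)=\mathcal U^HR\,\mathcal U$. The matrix $(M-M^H)/(2\mathrm i)$ is definite, so $M(z)$ is invertible. By Lemma 2.2,

$$\operatorname{tr}(G_U-zI)^{-1}=\operatorname{tr}R-\operatorname{tr}\big(M(z)^{-1}\,\mathcal U^HR^2\,\mathcal U\big).$$

Use this at $z=\mu z_1,\dots,\mu z_D$. For $\mu>0$ we obtain $\mathcal T_\mu=p_\mu/q_\mu$, where $q_\mu=\prod_i|\det M(\mu z_i)|^2>0$. Both $p_\mu$ and $q_\mu$ are real polynomials of degree $O(kD)$ in $O(k^2D)$ rational quadratic forms of $\operatorname{Re}U$ and $\operatorname{Im}U$.

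The condition $a\le\mathcal T_\mu\le b$ is equivalent to $(p_\mu-aq_\mu)(bq_\mu-p_\mu)=s_\mu^2$ for some real $s_\mu$. Add the equations $U^HU=I$, sum the squared residuals and clear denominators. The cell is then the projection of a set as in Lemma 3.1, with at most $2nk+4$ variables, $O(k^2D)$ quadratic forms and degree $O(kD)=n^{O(1)}$. Since $D=O(\log^2(k/\epsilon))$, the assertion follows. □

### 3.2 The Number of Wells

**Theorem 3.1** *For all $A,B\in\mathbb C^{m\times n}$, $1\le k<n$ and $2^{-n}\le\epsilon\le1/2$,*

$$w_\epsilon(A,B,n-k)\le n^{O(k^2\log^2(k/\epsilon))},$$

*with an absolute implied constant.*

*Proof* First let the data be as in Proposition 3.1. In each well of $\varphi$ at level $c$, choose $U_*$ with $\varphi(U_*)\le c$, and choose a cell as in part (i). The component of this cell containing $U_*$ projects into that well. Distinct wells thus give distinct pairs of a cell and a component, and part (ii) bounds their number.

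For general data, choose a rational pencil whose objective satisfies $|\hat f-f|\le\epsilon c/10$. Choose rational $\hat c\in[(1+\epsilon/10)c,(1+\epsilon/5)c]$ and $\hat\epsilon\in[\epsilon/4,\epsilon/2]$. Then

$$\{f\le c\}\subset\{\hat f\le\hat c\}\subset\{\hat f\le(1+\hat\epsilon)\hat c\}\subset\{f\le(1+\epsilon)c\}.$$

Hence $\hat f$ has at least as many $\hat\epsilon$-wells at level $\hat c$ as $f$ has $\epsilon$-wells at level $c$. □

### 3.3 An Approximation Algorithm for the Problem (1.2)

**Algorithm 3.1** Global approximation for $l=n-k$

*Require:* rational $A,B$ of bit size at most $L$, and $\epsilon\in[2^{-n},1/2]$.

1. Let $\epsilon'$ be the power of two in $(\epsilon/4,\epsilon/2]$.
2. For every power of two $c\in[2^{-L-1},2\max\{1,\operatorname{tr}G\}]$, find a point $U$ in each nonempty cell for $(c,\epsilon')$.
3. Round each $U$ to a rational matrix, changing $\varphi(\operatorname{range}U)$ by at most $2^{-L-2}$. Evaluate the new value to within $2^{-L-2}$.
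4. For the smallest computed value, output a rational basis of the orthogonal complement of the corresponding range.

**Theorem 3.2** *For $1\le k<n$ and the inputs above, Algorithm 3.1 runs in time $n^{O(k^2\log^2(k/\epsilon))}L^{O(1)}$. Any orthonormal basis $V$ of the output subspace satisfies*

$$\min_Pf(V,P)\le(1+\epsilon)d_l+2^{-L}.$$

*Proof* Since $d_l\le\operatorname{tr}G$, one of the $O(L)$ levels satisfies $d_l\le c\le\max\{2d_l,2^{-L-1}\}$. Apply Proposition 3.1(i) to a global minimizer at this level. Step 2 then finds a point of value at most $(1+\epsilon)d_l+2^{-L-3}$. Rounding and comparison add at most $3\cdot2^{-L-2}$.

We have $|\varphi(U)-\varphi(U')|\le2l\|G\|_2\|V-V'\|$, so $O(L)$ bits of accuracy suffice in Step 3. Approximating algebraic numbers and Hermitian eigenvalues takes time polynomial in their representation size and in the number of bits. The running time now follows from Proposition 3.1(ii). □

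## 4 Lower Bounds

### 4.1 Systems of Hermitian Equations

A *system* is a list of rational Hermitian matrices $E_1,\dots,E_K$ of order $N$ with $\|E_j\|_2\le1$. A matrix $X\in\mathrm{St}(N,k)$ is a *$\delta$-solution* if $\|X^HE_jX\|\le\delta$ for all $j$. It is an *exact solution* if this holds with $\delta=0$. Both properties depend only on $\operatorname{range}X$.

A *formula* is an instance of 1-in-3 SAT: each clause has three literals and requires exactly one of them to be true. Satisfiability of such formulas is NP-complete [12]. The standard reduction from 3-SAT has linear size. Hence ETH and the sparsification lemma [13] give a constant $\theta_0>0$ such that formulas with at most $s$ variables and $s$ clauses cannot be decided in time $O(2^{\theta_0s})$.

The next lemma groups variables and clauses, as in the lower bound of Pătraşcu and Williams [14] for $d$-SUM. The one after it packs $k^2$ scalar equations into one matrix equation. The proofs are in Appendices 6.2 and 6.3.

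**Lemma 4.1** *Let $t,q\ge1$ be integers, and let $\Phi$ be a formula with $tq$ variables and at most $tq$ clauses. Put $N_0=1+q+q2^t$ and $\delta_0=1/(500q^32^{4t})$. In time polynomial in $N_0$ one can construct a system of $5q$ matrices of order $N_0$ with the following property. There is a locally constant map from its $\delta_0$-solutions in $\mathrm{St}(N_0,1)$ to the satisfying assignments of $\Phi$, and every satisfying assignment is the image of an exact solution.*

**Lemma 4.2** *Let a system of $K_0$ matrices of order $N_0$ be given, with $k\ge1$ and $0<\delta_0\le1$. Put*

$$K=2\lceil K_0/k^2\rceil+6,\qquad N=k(N_0+1),\qquad\delta=\delta_0^2/(3200k^8).$$

*In time polynomial in $k$ and the input size one can construct a system of $K$ matrices of order $N$ with the following property. There is a continuous map from the ranges of its $\delta$-solutions in $\mathrm{St}(N,k)$ to the $\delta_0$-solutions in $\mathrm{St}(N_0,1)$ of the given system, and every exact solution of the given system is the image of an exact solution.*

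### 4.2 Embedding a System in a Pencil

We begin with two estimates. For square matrices $\alpha,\beta,C$ of the same order, write

$$\mathcal Q(\Xi)=\operatorname{tr}(\Xi^H\alpha\Xi)+\operatorname{tr}(\Xi\beta\Xi^H)+2\operatorname{Re}\operatorname{tr}(C^H\Xi).$$

**Lemma 4.3** *Let $\alpha\succeq\gamma I$, $\gamma>0$, and $\beta\succeq0$ have order $l$. Let $\Sigma$ be the sum of the $l$ smallest eigenvalues of $H=\begin{bmatrix}-\beta&C^H\\C&\alpha\end{bmatrix}$. Then*

$$0\le\Sigma+\operatorname{tr}\beta-\min\mathcal Q\le2\|C\|^4/\gamma^3.$$

*Proof* The number $\Sigma$ is the minimum of $\operatorname{tr}(H\Pi)$ over orthogonal projectors $\Pi=\begin{bmatrix}I-Y&\Xi^H\\\Xi&Z\end{bmatrix}$ of rank $l$. From $\Pi^2=\Pi$ we get $Y=Y^2+\Xi^H\Xi$ and $Z=Z^2+\Xi\Xi^H$. Thus

$$\operatorname{tr}(H\Pi)+\operatorname{tr}\beta=\operatorname{tr}(\beta Y)+\operatorname{tr}(\alpha Z)+2\operatorname{Re}\operatorname{tr}(C^H\Xi)\ge\mathcal Q(\Xi).$$

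The minimizer $\Xi_*$ of $\mathcal Q$ solves $\alpha\Xi_*+\Xi_*\beta=-C$, so $\|\Xi_*\|\le\|C\|/\gamma$. The projector onto the graph of $\Xi_*$ has

$$Y=I-(I+\Xi_*^H\Xi_*)^{-1}\preceq\Xi_*^H\Xi_*,\qquad Z\preceq\Xi_*\Xi_*^H,\qquad\Xi=\Xi_*-\Xi_*Y.$$

For this projector, $\operatorname{tr}(H\Pi)+\operatorname{tr}\beta\le\mathcal Q(\Xi_*)+2\|C\|\|\Xi_*\|^3$. □

**Lemma 4.4** *Let $a_j=e^{-j/\sqrt J}$, $1\le j\le J$. Every entry of the inverse of $[1/(a_i+a_j)]$ has modulus at most $2e^{\pi^2\sqrt J}$.*

*Proof* By the classical formula for the inverse of a Cauchy matrix, the entries are $4a_ia_jp_ip_j/(a_i+a_j)$, where $p_i=\prod_{j\ne i}(a_i+a_j)/(a_i-a_j)$. Moreover,

$$\ln|p_i|\le2\sum_{j\ge1}\ln\coth\frac{j}{2\sqrt J}\le2\sqrt J\int_0^\infty\ln\coth\frac s2\,ds=\frac{\pi^2\sqrt J}2 .\qquad\square$$

**Proposition 4.1** *Let a system of $K\ge1$ matrices of order $N\ge2k$ be given, with a rational $\delta\in(0,1]$. Let $n\ge4KN$ and $l=n-k$. In time polynomial in $n$ and the input size, one can construct rational $A,B\in\mathbb C^{2n\times n}$, $c\ge1$ and $\epsilon_0>0$ such that*

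$$\log(1/\epsilon_0)=O\big(\sqrt K+\log(N/\delta)\big)$$

*and the following holds. There is a continuous map from $\{\varphi\le(1+\epsilon_0)c\}\subset\mathrm{Gr}(n,k)$ to the ranges of $\delta$-solutions in $\mathrm{St}(N,k)$, and the range of every exact solution is the image of a point of $\{\varphi\le c\}$.*

*Proof* **Construction.** Put $J=2K$ and $E_{K+j}=-E_j$. With $a_j$ as in Lemma 4.4, set

$$\gamma=e^{-\sqrt J},\qquad\tau_i=\frac1J\sum_{j=1}^J\frac1{a_i+a_j}\le\frac1{2\gamma},\qquad\eta_0=\frac{\delta^2\gamma^{21}}{16J^4N^2}.$$

Choose a power of two $\eta\in[\eta_0/4,\eta_0]$. Stack the blocks $((I+E_j)/J)^{1/2}$, $1\le j\le J$, to obtain $W_1\in\mathrm{St}(JN,N)$. This is the Naimark dilation of the matrices $(I+E_j)/J$.

Split $\mathbb C^n=\mathbb C^{JN}\oplus\mathbb C^{JN}\oplus\mathbb C^{n-2JN}$, and let $W\in\mathrm{St}(n,N)$ be $W_1$ followed by zero rows. With $\Delta=\operatorname{diag}(a_1I_N,\dots,a_JI_N)$, define

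$$
\begin{aligned}
\alpha&=\operatorname{diag}(\Delta,\ I,\ I),\\
\beta&=\operatorname{diag}\Big(I-W_1W_1^H+\eta^2\sum_{i=1}^J(\Delta+a_iI)^{-1},\ \ \Delta,\ \ 3I\Big),\\
C&=[\,0\mid C_1\ \cdots\ C_J\mid0\,],\qquad C_i=\eta\tau_i(\alpha+a_iI)W,\\
G&=3I+\begin{bmatrix}-\beta&C^H\\C&\alpha\end{bmatrix}.
\end{aligned}
$$

Then $\|C\|^2\le\eta^2JN/\gamma^2\le\gamma$. The first two blocks of $\beta$ lie between $0$ and $2I$, and $C$ vanishes on the third summand. Hence $G\succeq0$. Until the final rounding step, $\varphi$ refers to $[A\ B]=G^{1/2}$.

**The objective.** Put

$$R_i=(\alpha+a_iI)^{-1},\qquad M_i=M_i(U)=U^HR_iU,\qquad\omega=\operatorname{tr}(I-U^HWW^HU).$$

Both $R_i$ and $M_i$ lie between $I/2$ and $I/(2\gamma)$. Lemma 4.3, applied to $V^H\alpha V$, $V^H\beta V$ and $V^HCV$, gives

$$\varphi(U)=3l-\operatorname{tr}\beta+\operatorname{tr}(U^H\beta U)+\psi(U)+\varrho(U),\tag{4.1}$$

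where

$$\psi(U)=\min\{\mathcal Q(\Xi):U^H\Xi=0,\ \Xi U=0\},\qquad0\le\varrho(U)\le\frac{2\eta^4J^2N^2}{\gamma^7}\le\frac{\eta^3}4 .$$

Drop the constraint $\Xi U=0$. The minimization then separates over the column blocks of $\Xi$, and the optimal columns in the first and third summands are zero. The block belonging to $C_i$ contributes

$$-\operatorname{tr}\big(C_i^HV(V^H(\alpha+a_iI)V)^{-1}V^HC_i\big).$$

Set $\psi_0=\sum_i\operatorname{tr}(C_i^HR_iC_i)\in[0,1]$. Lemma 2.2 and $R_iC_i=\eta\tau_iW$ yield

$$
\psi(U)\ge-\psi_0+\eta^2\sum_i\tau_i^2\operatorname{tr}(M_i^{-1}U^HWW^HU)\ge-\psi_0+\eta^2\sum_i\tau_i^2\operatorname{tr}M_i^{-1}-\frac\gamma4\,\omega .\tag{4.2}
$$

The second inequality uses $M_i^{-1}\preceq2I$ and $\eta^2J/(2\gamma^2)\le\gamma/4$. Since $\eta^2J\le\gamma/2$, comparison on each summand gives $\beta\succeq\eta^2\sum_iR_i+\frac\gamma2(I-WW^H)$. Therefore

$$\operatorname{tr}(U^H\beta U)\ge\eta^2\sum_i\operatorname{tr}M_i+\frac\gamma2\,\omega.\tag{4.3}$$

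If $U=WX$, then $\omega=0$ and the relaxed minimizer satisfies $\Xi U=0$. In this case equality holds throughout (4.2) and (4.3).

Now use $\operatorname{tr}M+\tau^2\operatorname{tr}M^{-1}=2k\tau+\operatorname{tr}(M^{-1}(M-\tau I)^2)$, and set

$$c_*=\operatorname{tr}(3I-\beta)-3k-\psi_0+2k\eta^2\sum_i\tau_i .$$

From (4.1)–(4.3) we obtain

$$\varphi(U)\ge c_*+\frac\gamma4\,\omega+2\gamma\eta^2\sum_i\|M_i(U)-\tau_iI\|^2.\tag{4.4}$$

We have $2JN\le\operatorname{tr}(3I-\beta)\le6JN$ and $2k\eta^2\sum_i\tau_i\le1$. Hence $1\le c_*\le6JN-2$.

**Solutions.** For $X\in\mathrm{St}(N,k)$, the definition of $W$ gives

$$M_i(WX)-\tau_iI=\frac1J\sum_{j=1}^J\frac{X^HE_jX}{a_i+a_j}.\tag{4.5}$$

Thus an exact solution $X$ has $\varphi(WX)=c_*+\varrho(WX)\le c_*+\eta^3/4$.

Conversely, suppose that $\varphi(U)\le c_*+\eta^3$. By (4.4),

$$\omega\le4\eta^3/\gamma<1,\qquad\|M_i(U)-\tau_iI\|\le\sqrt{\eta/\gamma}.$$

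So $W^HU$ has full column rank. Let $X\in\mathrm{St}(N,k)$ be its polar factor, and let $\sigma_1,\dots,\sigma_k\in(0,1]$ be its singular values. Then $\|U-WX\|^2=2\sum_i(1-\sigma_i)\le2\omega$. Since $\eta\le\gamma/3$,

$$\|M_i(WX)-\tau_iI\|\le\sqrt{\eta/\gamma}+\gamma^{-1}\sqrt{2\omega}\le2\sqrt{\eta/\gamma}.$$

Inverting (4.5) by Lemma 4.4, and using $\pi^2+1/2<21/2$, we get

$$\|X^HE_jX\|\le4J^2e^{\pi^2\sqrt J}\sqrt{\eta/\gamma}\le\delta .$$

The required continuous map is $\operatorname{range}U\mapsto\operatorname{range}(W^HU)$.

**Rounding.** The data above arise from rational operations, exponentials and square roots of positive semidefinite matrices. They can be approximated in time polynomial in $n$, the input size and the number of bits required. Choose a rational approximation $[A\ B]$ of $G^{1/2}$ and a rational $c$ with

$$\|[A\ B]^H[A\ B]-G\|_2\le\eta^3/(8n),\qquad|c-c_*-\eta^3/2|\le\eta^3/8 .$$

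The objective changes by at most $\eta^3/8$. Exact solutions now give values at most $c$, and a new value at most $c+\eta^3/4$ implies an old value at most $c_*+\eta^3$. Since $1\le c\le6JN$, we may take $\epsilon_0=\eta^3/(24JN)$. □

### 4.3 Sharpness and Hardness

**Proposition 4.2** *There is an absolute integer $\kappa\ge1$ with the following property. Let $k,t,q\ge1$, let $\Phi$ have $tq$ variables and at most $tq$ clauses, and suppose that*

$$\log n\ge\kappa\big(t+\log(kq)\big),\qquad\log(1/\epsilon)\ge\kappa\big(t+\log(kq)+\sqrt q/k\big).\tag{4.6}$$

*In time polynomial in $n$ one can construct a rational $2n\times n$ pencil and a rational $c\ge1$ such that, for $l=n-k$:*

(i) *if $\Phi$ is unsatisfiable, then $d_l>(1+\epsilon)c$;*

(ii) *the number of $\epsilon$-wells at level $c$ is at least the number of satisfying assignments. In particular, $d_l\le c$ if $\Phi$ is satisfiable.*

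*Proof* Apply Lemma 4.1, Lemma 4.2 and Proposition 4.1 in turn. The parameters are

$$K=O(1+q/k^2),\qquad N=O(kq2^t),\qquad\log(1/\delta)=O(t+\log(kq)).$$

For a suitable $\kappa$, condition (4.6) ensures $n\ge4KN$ and $\epsilon\le\epsilon_0$. Composition gives a locally constant map from $\{\varphi\le(1+\epsilon)c\}$ to the satisfying assignments, and its restriction to $\{\varphi\le c\}$ is onto. Both claims follow, using Lemma 2.1. □

**Theorem 4.1** *There is an absolute constant $\theta>0$ such that, for all sufficiently large $n$, all $1\le k\le n^\theta$ and all $2^{-n^\theta}\le\epsilon\le1/n$,*

$$\max_{A,B\in\mathbb C^{2n\times n}}w_\epsilon(A,B,n-k)=n^{\Theta(k^2\log^2(1/\epsilon))}.$$

*Proof* Here $\log(k/\epsilon)\le2\log(1/\epsilon)$, so Theorem 3.1 gives the upper bound. For the lower bound take

$$\theta=\frac1{10\kappa},\qquad t=\lfloor\theta\log n\rfloor,\qquad q=\lfloor\theta^2k^2\log^2(1/\epsilon)\rfloor .$$

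Then $\log(kq)\le5\theta\log n$ and $\sqrt q/k\le\theta\log(1/\epsilon)$, so (4.6) holds. The formula with no clauses has $2^{tq}$ satisfying assignments. For large $n$, this number is at least $n^{\theta^3k^2\log^2(1/\epsilon)/4}$. □

Let $\mathrm{Gap}(k,\epsilon)$ be the following promise problem. Given rational $A,B\in\mathbb C^{2n\times n}$ and $c\ge1$, of total bit size $L$, distinguish $d_{n-k}\le c$ from $d_{n-k}>(1+\epsilon)c$.

**Theorem 4.2** (i) *For every fixed $k\ge1$ and $\vartheta>0$, the problem $\mathrm{Gap}(k,2^{-n^\vartheta})$ is NP-hard.*

(ii) *Assume ETH. There is a constant $\theta_1>0$, independent of $k$, such that for no fixed $k\ge1$ can $\mathrm{Gap}(k,1/n)$ be solved in time $n^{\theta_1k^2\log^2n}L^{O(1)}$.*

*Proof* Let $\Phi$ have at most $s$ variables and $s$ clauses, with $s$ large. We add unused variables as necessary.

(i) Take $t=1$, $q=s$ and $n=(2ks)^p$, with a fixed integer $p\ge\max\{\kappa,1/\vartheta\}$. Then (4.6) holds for $\epsilon=2^{-n^\vartheta}$, and Proposition 4.2 is a polynomial reduction.

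(ii) Take $t=\lceil(s/k^2)^{1/3}\rceil$, $q=k^2t^2$ and $n=2^{3\kappa t}$. For large $s$ we have $s\le tq\le2s$ and $\log(kq)\le t$. Thus (4.6) holds for $\epsilon=1/n$. An algorithm as in the statement would decide $\Phi$ in time

$$2^{27\kappa^3\theta_1k^2t^3+O(t)}\le2^{55\kappa^3\theta_1s}.$$

This contradicts ETH when $\theta_1=\theta_0/(55\kappa^3)$. □

**Remark 4.1** For fixed $k$, Theorem 3.2 solves $\mathrm{Gap}(k,1/n)$ in quasi-polynomial time. Under ETH, this problem is therefore neither solvable in polynomial time nor NP-hard.

## 5 Concluding Remarks

Giving up a single eigenpair turns a problem with connected sublevel sets into an NP-hard one. Nevertheless, for fixed $k$ and fixed relative accuracy, the number of wells at any level and the cost of global approximation remain polynomial. In the range of Theorem 4.1, the exponent $k^2\log^2(1/\epsilon)$ is sharp in both parameters.

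The lower bounds are worst-case statements for complex pencils with $m=2n$, and they do not predict iteration counts on the random pencils of [3]. We have not determined the right exponent when $\epsilon$ is a constant. Algorithm 3.1 establishes a complexity bound; it has not been implemented and is not proposed as a practical replacement for Riemannian methods.

## 6 Appendix

### 6.1 Proof of Lemma 3.2

*Proof* Put $y=(1-x)/(1+x)\in(-1,1]$. Then $\min\{x,1\}=1-(y+|y|)/(1+y)$. Add the identities

$$|y|=\frac2\pi\int_0^\infty\frac{y^2\,d\zeta}{y^2+\zeta^2},\qquad y=\frac2\pi\int_0^\infty\frac{y\,d\zeta}{1+\zeta^2},$$

divide by $1+y$, and substitute $\zeta=e^s$. This gives

$$\min\{x,1\}=1-\frac2\pi\int_{\mathbb R}F_y(s)\,ds,\qquad F_y(s)=\frac{\zeta\,y(y+\zeta^2)}{(y^2+\zeta^2)(1+\zeta^2)}.$$

In the strip $|\operatorname{Im}s|\le\pi/4$ we have $\operatorname{Re}\zeta^2\ge0$. Hence $|y^2+\zeta^2|\ge\max\{y^2,|\zeta|^2\}$ and $|1+\zeta^2|\ge\max\{1,|\zeta|^2\}$. So $F_y$ is analytic there, with $|F_y(s)|\le2e^{-|\operatorname{Re}s|}$.

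We use [15, Theorem 5.1]. If $F$ is analytic in $|\operatorname{Im}s|<a$, tends uniformly to zero there as $|s|\to\infty$, and has $L^1$ norm at most $M$ on every horizontal line, then the trapezoidal rule with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$.

Take $a=\pi/4$, $M=4$ and $h=\ln(1+1/b)\in[1/(2b),1/b]$, with an integer $b\ge1$. The terms with $|j|>2b^2$ contribute at most $4e^{-b}$. Let $h'$ be a rational number within $e^{-b}/b$ of $2h/\pi$. Since $\sum_j|F_y(jh)|=O(b)$, the function

$$r(x)=1-h'\sum_{|j|\le2b^2}F_y(jh)$$

satisfies $\sup|\chi|=O(e^{-b})$.

Each node $\zeta=(1+1/b)^j$ is rational. Its term is a real rational function of $x$ with rational coefficients, bounded at infinity, whose poles are simple and lie at the nonreal points $(1\pm\mathrm i\zeta)/(1\mp\mathrm i\zeta)$. Thus $r$ has the required form with $D=O(b^2)$.

On each of $[0,1]$ and $[1,\infty)$, the derivative $\chi'$ is rational with numerator of degree at most $2D$. So $\chi$ has at most $4D+2$ intervals of monotonicity, and $\operatorname{Var}\chi=O(b^2e^{-b})$. Some $b=O(\log(1/\sigma))$ therefore suffices. □

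### 6.2 Proof of Lemma 4.1

*Proof* Put $T=2^t$. Divide the variables into $q$ groups of size $t$, and number the assignments of each group by $u=0,\dots,T-1$. Divide the clauses into $q$ groups of size at most $t$, and number the clauses in each group by $j=0,1,\dots$.

Let $\nu_{hj}(g,u)$ count the literals of clause $j$ in clause group $h$ that belong to variable group $g$ and are true under $u$. Summing over the clauses of group $h$, set

$$b_h(g,u)=T^{-2}\sum_j4^j\nu_{hj}(g,u),\qquad b_h=T^{-2}\sum_j4^j.$$

These numbers lie in $[0,1)$. For an assignment $(u_1,\dots,u_q)$, the number $\Gamma_h=\sum_gb_h(g,u_g)-b_h$ is an integer multiple of $T^{-2}$. By uniqueness of base-4 expansions, it vanishes exactly when all clauses of group $h$ are satisfied.

The vector $x$ has coordinates $x_0$, $y_g$ and $x_{g,u}$. Write $\rho=|x_0|^2$, $p_{g,u}=|x_{g,u}|^2$ and $s_{g,i}=\sum_u(u/T)^ip_{g,u}$. For $1\le g,h\le q$, impose

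$$s_{g,0}=\rho,\qquad s_{g,1}=y_g\bar x_0,\qquad s_{g,2}=|y_g|^2,\qquad\sum_{g,u}b_h(g,u)p_{g,u}=b_h\rho .\tag{6.1}$$

After the second equation is split into real and imaginary parts, these are $5q$ Hermitian equations with matrices of spectral norm at most one. A satisfying assignment gives an exact solution: normalize the vector with $x_0=x_{g,u_g}=1$, $y_g=u_g/T$ and all other coordinates zero.

Now let $x$ be a $\delta_0$-solution. Then $s_{g,0}\le\rho+\delta_0$ and $|y_g|^2\le\rho+2\delta_0$, so $1\le(2q+1)\rho+3q\delta_0$. It follows that $\rho\ge1/(4q)$ and $s_{g,0}\ge1/(5q)$.

The numbers $s_{g,0}s_{g,2}$ and $s_{g,1}^2$ differ from $\rho|y_g|^2$ by at most $2\delta_0$ and $3\delta_0$, respectively. If $u_g$ maximizes $p_{g,u}$, then

$$10\delta_0\ge2(s_{g,0}s_{g,2}-s_{g,1}^2)=\sum_{u,u'}p_{g,u}p_{g,u'}\frac{(u-u')^2}{T^2}\ge\frac{s_{g,0}(s_{g,0}-p_{g,u_g})}{T^2}.$$

Hence $s_{g,0}-p_{g,u_g}\le50qT^2\delta_0<s_{g,0}/2$. In particular, $u_g$ is unique and locally constant in $x$. The last equation of (6.1) now gives

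$$\rho|\Gamma_h|\le\delta_0+q(\delta_0+100qT^2\delta_0)\le102q^2T^2\delta_0 .$$

Thus $|\Gamma_h|\le408q^3T^2\delta_0<T^{-2}$, and so $\Gamma_h=0$. The required map is $x\mapsto(u_1,\dots,u_q)$. □

### 6.3 Proof of Lemma 4.2

*Proof* After adding zero matrices, label the given matrices $E_{jab}$, with $1\le j\le\lceil K_0/k^2\rceil$ and $1\le a,b\le k$. The block matrix $\hat E_j=k^{-1}[E_{jab}]_{a,b}$ has spectral norm at most one. Let $S$ be the cyclic shift of order $k$, and let $Z=\operatorname{diag}(-1,1,\dots,1)$.

For $X=\begin{bmatrix}X_0\\X_1\end{bmatrix}$ with $X_0\in\mathbb C^{k\times k}$, impose

$$X_1^H(\Omega\otimes I)X_1-X_0^H\Omega X_0=0\quad(\Omega=I,S,Z),\qquad X_1^H\hat E_jX_1=0.\tag{6.2}$$

Replace each coefficient matrix $E$ by $(E+E^H)/2$ and $(E-E^H)/(2\mathrm i)$. This gives a system of $K$ matrices. An exact solution $x$ of the given system yields the exact solution $X_0=I/\sqrt2$, $X_1=(I_k\otimes x)/\sqrt2$.

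Let $X$ be a $\delta$-solution. The residuals in (6.2) have norm at most $\delta'=2\delta$. The case $\Omega=I$ and $X^HX=I$ give $X_0^HX_0\succeq I/4$. Thus $Y=X_1X_0^{-1}$ is a continuous function of $\operatorname{range}X$, and

$$\|Y^H(\Omega\otimes I)Y-\Omega\|\le4\delta',\qquad\|Y^H\hat E_jY\|\le4\delta'.\tag{6.3}$$

For $\Omega=S,Z$ it follows that

$$\|(\Omega\otimes I)Y-Y\Omega\|^2=2\operatorname{tr}(Y^HY)-2\operatorname{Re}\operatorname{tr}\big(\Omega^HY^H(\Omega\otimes I)Y\big)\le16\sqrt k\,\delta'\le\rho^2,$$

where $\rho=4k\sqrt{\delta'}$.

Write $Y=[Y_{ab}]$ with $Y_{ab}\in\mathbb C^{N_0}$ and indices modulo $k$. The case $\Omega=S$ gives $\|Y_{a+1,b+1}-Y_{ab}\|\le\rho$. The case $\Omega=Z$ gives $\|Y_{1b}\|\le\rho/2$ for $b\ne1$. With $y=Y_{11}$, every block of $Y-I_k\otimes y$ therefore has norm at most $k\rho$. Hence

$$\|Y-I_k\otimes y\|\le k^2\rho=\delta_0/(10k)=:\xi .$$

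Since $\|Y\|_2\le1.1$, replacing $Y$ by $I_k\otimes y$ changes each residual in (6.3) by at most $3\xi$. Also $4\delta'\le\xi$. We conclude that

$$\|y\|^2\ge1-4\xi\ge0.6,\qquad|y^HE_{jab}y|\le4k\xi=0.4\,\delta_0 .$$

The map $\operatorname{range}X\mapsto y/\|y\|$ has the required properties. □
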